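\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pot}{pot}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\rel}{rel}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}

\title{Neuro-RAM with Unreliable Synapses:\\ How Synaptic Failure Saves Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spiking neural networks in which a synapse either delivers a spike at its full weight or drops it, independently in every round. Theoretical models usually replace this noise by a sigmoidal firing probability. We show that the replacement can change the number of neurons needed for a task exponentially.

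Our test case is the \emph{neuro-RAM} of Lynch, Musco and Parter, which returns a requested bit of an $n$-bit firing pattern. With sigmoidal neurons and reliable synapses it needs $\Omega(\sqrt n)$ neurons unless it runs for $2^{\sqrt n}$ rounds. When every synapse transmits with a fixed probability $p\le 0.99$, we give a neuro-RAM with $O(\log^4 n)$ neurons that runs in $n^{O(\log n)}$ rounds. It recovers the requested bit from the fluctuations of one membrane potential.

We also determine the tradeoff between size, time and reliability. Suppose that synapses leaving the $n$ data neurons transmit with probability $p\le0.99$, which may tend to $0$ with $n$, and that the other synapses transmit with a fixed positive probability. For $\log^5 n\le \ell\le\min\{n^{0.99},pn/\log^{20}n\}$, the optimal running time with $\ell$ neurons is
\[
n^{\Theta(\log(pn/\ell))}.
\]
The lower bound allows arbitrary real weights and any architecture. The same tradeoff holds for similarity testing at any fixed relative distance below $1/2$. Finally, with $p=1/n$ and the other synapses reliable, $O(s)$ neurons simulate any deterministic algorithm using space $s\ge\log n$, in time polynomial in $n$ and the algorithm's running time.
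\end{abstract}

\section{Introduction}

Neural computation is noisy, and a basic aim of the algorithmic study of spiking networks is to learn what this noise is good for. The answer may depend on where the noise enters. A major source in the brain is the synapse: an arriving spike often releases no transmitter \cite{AS94}. We ask whether such failures give a network any power that noisy firing does not.

\paragraph{Noisy Neurons and Noisy Synapses.}
In the spiking neural network (SNN) model of Lynch, Musco and Parter \cite{LMP17}, synapses are reliable, and a neuron fires with a probability that is a sigmoid function of its potential. A traditional argument for this rule is that many random releases together produce an approximately sigmoidal response \cite{BK89}. There is, however, a structural difference. A sigmoidal neuron sees its input through one number, a weighted sum. A neuron with unreliable synapses sees a \emph{random} weighted sum, whose whole distribution depends on the input. We determine how long a small network needs to extract the information in this distribution.

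\paragraph{Past Work: The Role of Randomness.}
The neuro-RAM of \cite{LMP17} uses $O(n/t)$ neurons and $t\le\sqrt n$ rounds, and it makes no use of randomness. A lower bound of $\Omega(n/(t\log^2n))$ neurons in the same paper shows that noisy firing cannot do much better in that range of $t$. Hitron and Parter \cite{HP19} found that noisy firing does save neurons in approximate timers. Hitron, Musco and Parter \cite{HMP20} implemented streaming algorithms using random weights, which are drawn once and then stay fixed.

\subsection{A Neuro-RAM with Unreliable Synapses}

\begin{definition}[Indexing \cite{LMP17}]
The input consists of data $X\in\{0,1\}^n$ and a query $Y\in\{0,1\}^{\log n}$. The required output is the bit of $X$ whose position has binary encoding $Y$.
\end{definition}

A \emph{data synapse} is a synapse leaving a neuron of $X$. In a \emph{$(p,q)$-network}, each data synapse has a release probability in $[p/2,p]$, and every other synapse has release probability $q$. Throughout, $1/n\le p\le0.99$ may depend on $n$, while $q\in(0,1]$ is a constant. Our upper and lower bounds hold for every choice of the probabilities in $[p/2,p]$, and our constructions do not depend on that choice. We count only non-input neurons.

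\paragraph{Relation to Prior Work.}
Von Neumann \cite{vN56} showed how redundancy overcomes unreliable components, and we use his idea in the control part of our network. Maass and Zador \cite{MZ99} studied the computational use of stochastic synapses whose release probabilities depend on spike history. Siegelmann \cite{Sie99} characterized the complexity classes of stochastic analog networks. Synaptic and neuronal noise have also been compared as design choices for hardware \cite{N16}. We know of no earlier exponential separation in network size between the two kinds of noise, and no earlier time--size tradeoff for indexing under synaptic failure.

\subsection{Our Contributions}

\subsubsection{An Exponentially Smaller Neuro-RAM}

The lower bound of \cite{LMP17} is vacuous for $t\ge n$. As a baseline for long computations we use the following elementary counting bound, proved in Section~\ref{sec:networks}.

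\begin{observation}[Reliable Synapses]\label{obs:base}
For large $n$, a network with reliable data synapses and $\ell\le\sqrt n/2$ sigmoidal neurons needs at least $2^{n/(2\ell)}\ge2^{\sqrt n}$ rounds to solve indexing.
\end{observation}

Synaptic failure removes this barrier.

\begin{theorem}[Small Neuro-RAM]\label{thm:small}
For every fixed $p\in(0,0.99]$, indexing is solved with high probability in $n^{O(\log n)}$ rounds by a network of $O(\log^4n)$ neurons in which every synapse has release probability $p$. It is also solved with high probability in $n^{O(1)}$ rounds by a $(1/n,1)$-network of $O(\log n)$ neurons.
\end{theorem}

\paragraph{Reading a Bit from Fluctuations.}
For fixed $p$, we connect all data neurons to one neuron. The weights are chosen so that its potential has $2\log n$ digits, one for each value of each address bit. A digit counts the releases from data neurons whose addresses have that value in that bit. Exactly one synapse contributes to all $\log n$ digits selected by $Y$. A joint cumulant of these digits cancels every other synapse and reveals the requested bit. Inferring synaptic events from response statistics is an old idea in physiology \cite{dCK54}. Here the network performs the inference itself, in very little memory.

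\subsubsection{The Tradeoff Between Size, Time and Reliability}

Our main theorem shows that quasi-polynomial time is necessary for small networks at fixed $p$, and describes how the time falls as releases become rarer.

\begin{theorem}[Optimal Time]\label{thm:main}
Fix $\gamma>0$ and $q\in(0,1]$. Let $n$ be large, $p\le0.99$, and
\[
\log^5n\le\ell\le\min\{n^{1-\gamma},\;pn/\log^{20}n\}.
\]
The least number of rounds in which a $(p,q)$-network with at most $\ell$ neurons solves indexing is $n^{\Theta(\log(pn/\ell))}$. The implied constants depend only on $\gamma$ and $q$.
\end{theorem}

If the data are divided evenly among the neurons, then each receives up to about $pn/\ell$ releases per round. The theorem says that the logarithm of this load governs the exponent of the running time, however the network is wired. For fixed $p$, the optimal time is $n^{\Theta(\log n)}$ at every size from $\log^5n$ to $n^{0.99}$. For small $p$ we obtain the size needed in polynomial time.

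\begin{corollary}[Polynomial Time]\label{cor:poly}
Fix $\gamma>0$ and $q$, and let $1/n\le p\le n^{-\gamma}$. For a $(p,q)$-network to solve indexing in $n^{O(1)}$ rounds, $pn+O(\log^2n)$ neurons suffice and $\Omega(pn/\log^{20}n)$ are necessary.
\end{corollary}

\paragraph{Lower Bound via Weighted Bernoulli Sums.}
We bound the number of distinguishable distributions that the potential of a neuron can take on typical data. Small covers are known for sums of indicators \cite{DP15} and for Poisson multinomial distributions \cite{DKS16}. From the latter we take the idea of expanding the logarithm of the Fourier transform where the transform is large. The learning results for weighted sums in \cite{DDS12,DLS18} concern few distinct weights. We must handle $n$ arbitrary real weights and vanishing release probabilities. Our analysis is in the spirit of Hal\'asz's method \cite{Hal77} and inverse Littlewood--Offord theory \cite{TV09,NV11}, but uses no theorem from that literature.

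\subsubsection{Applications to General Computation and Similarity Testing}

In Section~\ref{sec:apps} we use the neuro-RAM as the input head of an arbitrary space-bounded algorithm. For example, every logarithmic-space Boolean function has a polynomial-time $(1/n,1)$-network with $O(\log n)$ neurons. We also extend Theorem~\ref{thm:main} to similarity testing, the main application in \cite{LMP17}. For that problem, failures at a fixed rate force a superpolynomial slowdown. So neither kind of noise is an efficient substitute for the other.

\paragraph{Scope.}
Our constructions use independent failures, exact release amplitudes and a known value of $q$, and they run for a long time. They compare the power of two models, and we do not propose them as biological mechanisms. We do not determine the constant in the exponent of Theorem~\ref{thm:main} or close the polylogarithmic gap in Corollary~\ref{cor:poly}.

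\section{Computational Model and Preliminaries}

\subsection{Network Structure}

A network has data neurons $X$, query neurons $Y$, and $\ell$ further neurons, one of which is the output $z$. Each synapse $(u,v)$ has a real weight $w(u,v)$ and a release probability $\rel(u,v)$. It is \emph{reliable} if $\rel(u,v)=1$. Inputs have no incoming synapses. Each other neuron $v$ has a bias $b(v)$. As in \cite{HP19,HMP20}, biases may have either sign.

Our constructions obey the sign constraints on weights from \cite{LMP17}. Each neuron is excitatory, with nonnegative outgoing weights, or inhibitory, with nonpositive ones. Inputs and the output are excitatory. The lower bounds do not need these constraints.

\subsection{Network Dynamics}

Let $u^\tau\in\{0,1\}$ indicate whether $u$ fires in round $\tau$. Inputs are held fixed, and all other neurons are silent in round $0$. In round $\tau\ge1$, each synapse draws a fresh independent bit $\xi^\tau_{uv}$ with mean $\rel(u,v)$. Then
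\[
\pot(v,\tau)=\sum_u w(u,v)\,\xi^\tau_{uv}\,u^{\tau-1}-b(v),
\]
and the neurons fire independently, $v$ with probability $\Phi(\pot(v,\tau))$. Here $\Phi(a)=1/(1+e^{-a})$. The constructions also work with threshold neurons, and the lower bounds hold for every nondecreasing $\Phi:\mathbb R\to[0,1]$.

A network \emph{solves} a problem in $t$ rounds if $z^t$ is correct with probability at least $2/3$ on every admissible input. Our constructions succeed \emph{with high probability} (w.h.p.), meaning with probability at least $1-1/n$.

\subsection{Additional Notation}

Logarithms are in base $2$, and $n$ is a sufficiently large power of $2$. We write $[n]=\{0,\dots,n-1\}$ and $\ee(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The distance from $\theta$ to the nearest integer is $\|\theta\|$, and vector norms are written $|\cdot|_2$ and $|\cdot|_\infty$. The Kolmogorov distance is $\dK(S,S')=\sup_a|\Pr[S\le a]-\Pr[S'\le a]|$.

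\paragraph{Cumulants.}
The joint cumulant of bounded random variables is
\begin{equation}\label{eq:cum}
\cum(V_0,\dots,V_{d-1})=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{J\in\Pi}\E\prod_{j\in J}V_j,
\end{equation}
where $\Pi$ ranges over the partitions of $[d]$. It is multilinear, and it vanishes when its arguments split into two nonempty independent families \cite{Spe83}. For a Bernoulli variable $\xi$ with mean $a$, let $\kappa_d(a)=\cum(\xi,\dots,\xi)$ with $d$ arguments. This is the $d$th derivative of $\ln(1-a+ae^\zeta)$ at $\zeta=0$.

\section{Neuro-RAM Network}\label{sec:upper}

This section proves the following upper bounds. Theorem~\ref{thm:small} is the case $k=n$, $q=p$ of (b), together with the case $p=1/n$, $q=1$ of (a).

\begin{theorem}[Neuro-RAM with Unreliable Synapses]\label{thm:upper}
Indexing is solved w.h.p.\ by $(p,q)$-networks with the following parameters.
\begin{enumerate}
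\item[(a)] $pn+O(\log^2n)$ neurons and $n^{O(1)}$ rounds. If $q=1$, then $pn+O(\log n)$ neurons suffice.
\item[(b)] $n/k+O(\log^4n)$ neurons and $k^{O(\log(pk))}$ rounds, for any power of two $k\le n$ with $pk\ge\log n$.
\end{enumerate}
\end{theorem}

\subsection{Measuring the Distribution of a Potential}

Split the data into blocks of $k=2^r$ bits, and give each block one \emph{probe} neuron. The bits $x_0,\dots,x_{k-1}$ of a block reach its probe through nonnegative integer weights $w_i$, chosen below. Their contribution in one round is
\[
S=\sum_{i\in[k]}x_iw_i\xi_i,\qquad \E\xi_i=p_i\in[p/2,p].
\]
The probe has bias $-1/2$ and $m$ \emph{control synapses} of weights $-2^0,\dots,-2^{m-1}$. When the control synapses in a set $c\subseteq[m]$ are stimulated, the probe fires if $S\ge\sum_{j\in c}2^j\xi'_j$, where the release bits $\xi'_j$ have mean $q$.

We describe the rest of the network as a \emph{probe machine}. This is a deterministic multitape Turing machine with a read-only tape holding the $\log n$ bits of $Y$. Its work tapes may be initialized with constants. Designated cells hold a block address and a set $c$. At each step the machine receives a fresh outcome of the addressed probe under control $c$.

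\begin{lemma}[Implementing a Probe Machine]\label{lem:compile}
A probe machine with space $s\ge m+\log n$ and time $T$ can be simulated, with additional error $1/n^2$, by a $(p,q)$-network with $n/k+O(s\log(nsT))$ neurons in $O(T)$ rounds. If $q=1$, then $n/k+O(s)$ neurons suffice.
\end{lemma}

The proof is a standard use of redundancy and appears in Appendix~\ref{app:compile}. The control synapses themselves remain unreliable, so we remove their noise statistically. Let $F(u)=\Pr[S\ge u]$.

\begin{lemma}[Estimating the Distribution]\label{lem:estimate}
Given $u\in[2^m]$ and $a,f\ge1$, a probe machine can estimate $F(u)$ within $2^{-a}$, with failure probability $2^{-f}$, in time $2^{O(a+m)}f^{O(1)}$ and additional space $O(a+m+\log f)$.
\end{lemma}
\begin{proof}
Identify subsets of $[m]$ with $m$-bit integers. Let $g(c)$ be the firing probability under control $c$. Then
\[
g(c)=\sum_{u\subseteq c}q^{|u|}(1-q)^{|c\setminus u|}F(u),
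\qquad
F(u)=q^{-|u|}\sum_{c\subseteq u}(q-1)^{|u\setminus c|}g(c).
\]
The second identity follows by inverting the first one coordinate at a time. Its coefficients have total absolute value at most $(2/q)^m$. By Hoeffding's inequality, $2^{O(a+m)}f$ trials for each $c$ suffice. The machine treats the sets $c$ in turn and keeps a running sum. It stores this sum and $q$ to $O(a+m)$ bits.
\end{proof}

\subsection{Decoding One Bit}

A cumulant of a Bernoulli variable can vanish; for example, $\kappa_3(1/2)=0$. The next lemma, proved in Appendix~\ref{app:cumulant}, shows that a long run of cumulants cannot all be very small.

\begin{lemma}[A Detectable Cumulant]\label{lem:cumulant}
If $r\ge2$ and $2^{-r-1}\le a\le0.99$, then $|\kappa_d(a)|>\kappa^*:=(200r)^{-2r-2}$ for some integer $d$ with $r+2\le d\le2r+2$.
\end{lemma}

\begin{lemma}[Decoding]\label{lem:decode}
Let $f\ge\log n$. With suitable weights, a probe machine can find any requested data bit with failure probability $2^{-f}$:
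\begin{enumerate}
\item[(a)] in time $(kf)^{O(1)}$ and space $O(\log n+\log f)$, if $1\le pk<2$;
\item[(b)] in time $k^{O(\log(pk))}f^{O(1)}$ and space $O(\log^2n+\log f)$, if $pk\ge\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Address the block containing the bit, and let $y\in[k]$ be its position there.

(a) Take $w_i=k+i$ and $m=r+2$. Similar weights occur in a learning lower bound of \cite{DDS12}. Two releases contribute at least $2k$, so
\[
F(k+y)-F(k+y+1)=\Pr[S=k+y]=x_yp_y\prod_{i\ne y}(1-x_ip_i).
\]
This is $0$ if $x_y=0$. If $x_y=1$, it is at least $e^{-10}/(2k)$, because $1-a\ge e^{-5a}$ on $[0,0.99]$. Lemma~\ref{lem:estimate} distinguishes the two cases.

(b) Let $h=\lceil3\log(pk)\rceil$ and $m=2rh+1$. Writing $i_j$ for bit $j$ of $i$, set
\[
w_i=\sum_{j\in[r]}2^{h(2j+i_j)},\qquad
N_{j,\beta}=\sum_{i:\,i_j=\beta}x_i\xi_i\quad(j\in[r],\ \beta\in\{0,1\}).
\]
Then $S=\sum_{j,\beta}N_{j,\beta}2^{h(2j+\beta)}$. Put $V_j=N_{j,y_j}$ for $j<r$, and $V_j=V_0$ for $j\ge r$. By multilinearity and independence, for every $d\ge r$,
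\begin{equation}\label{eq:isolate}
\cum(V_0,\dots,V_{d-1})=\sum_{i\in[k]}x_i\kappa_d(p_i)\prod_{j\in[r]}\mathbf 1[i_j=y_j]=x_y\kappa_d(p_y).
\end{equation}
Since $p_y\ge1/(2k)$, Lemma~\ref{lem:cumulant} applies. It is therefore enough to estimate \eqref{eq:isolate} within $\kappa^*/3$ for each $d=r+2,\dots,2r+2$. The answer is $1$ exactly when some estimate exceeds $\kappa^*/2$ in absolute value.

We first express the moments in \eqref{eq:cum} through $F$. Each $N_{j,\beta}$ has mean at most $pk$, and $2^h\ge\max\{6pk,\log^3n\}$. A Chernoff bound gives $\Pr[N_{j,\beta}\ge2^h]\le2^{-\log^3n}$. Outside these $2r$ events, $S<2^{2rh}$ and the $N_{j,\beta}$ are the digits of $S$ in base $2^h$. Hence, for a monomial $Q$ of degree at most $2r+2$,
\begin{equation}\label{eq:moment}
\E Q(N)=\sum_{u\in[2^{2rh}]}Q(\text{digits of }u)\,\bigl(F(u)-F(u+1)\bigr)\ \pm\ 2^{-\log^3n+O(\log^2n)}.
\end{equation}
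The error term uses that all counts and digits are at most $2n^3$.

It remains to bound the precision. By \eqref{eq:moment}, a moment of degree $j$ is at most $2^{hj}+1$. Formula \eqref{eq:cum} has at most $d^d$ terms, with coefficients at most $d^d$. Since $r\le\log n\le2^h$, both $d^d$ and $1/\kappa^*$ are $2^{O(rh)}$. So it suffices to know each $F(u)$ within $2^{-Crh}$, for a large constant $C$, and to calculate with $O(rh)$ bits. The error in \eqref{eq:moment} is negligible because $rh=O(\log^2n)$.

The machine enumerates $d$, the partition $\Pi$, its parts and $u$, and estimates $F$ afresh whenever it is needed. This takes $O(rh)$ bits of bookkeeping and $2^{O(rh)}$ calls to Lemma~\ref{lem:estimate}, each with failure probability $2^{-f-O(rh)}$. As $2^{O(rh)}=k^{O(\log(pk))}$, the bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:decode} with $f=2\log n$, followed by Lemma~\ref{lem:compile}. For (a), let $k$ be the least power of two with $k\ge1/p$. Then $n/k\le pn$, and both $s$ and $\log T$ are $O(\log n)$. For (b), both are $O(\log^2n)$, and the factor $f^{O(1)}$ is absorbed because $pk\ge\log n$.
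\end{proof}

\section{Lower Bound for Neuro-RAM with Unreliable Synapses}\label{sec:lower}

We now show that no choice of weights or architecture substantially improves the exponent.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k=n/\ell$ and suppose $pk\ge\log^{20}n$. If a network with $\ell$ neurons solves indexing in $t$ rounds, and its data synapses have release probabilities in $[p/2,p]$, then
\[
nt\ge k^{c\log(pk)}.
\]
The other synapses may have arbitrary release probabilities. If $\ell\le\sqrt n/2$, the bound holds even when any subset of the data synapses is made reliable.
\end{theorem}

\subsection{High Level Approach and Intuition}

A neuron depends on the data $x$ only through the distribution of a sum $S_x=\sum_ix_iw_i\xi_i$. We show that, for most $x$, a short description determines this distribution accurately. If the $\ell$ descriptions have total length well below $n$, then two data vectors share all of them, and the network cannot tell these vectors apart.

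\begin{theorem}[Describing a Weighted Bernoulli Sum]\label{thm:cover}
Let $w\in\mathbb R^n$, and let the $\xi_i$ be independent Bernoulli variables with means $p_i\in[p/2,p]$, where $1/n\le p\le0.99$. Let $0<\epsilon<1/2$, $L=\lceil10\log(n/\epsilon)\rceil$ and $L^2\le\Delta\le n$. All but an $\epsilon$ fraction of $\{0,1\}^n$ can be partitioned into at most $2^H$ classes, where
\begin{equation}\label{eq:H}
H=O\!\left(\frac{L^4\Delta^2}{p}+L\cdot2^{36L/\log\Delta}\right),
\end{equation}
so that $\dK(S_x,S_{x'})\le\epsilon$ whenever $x$ and $x'$ are in the same class. The implied constant is absolute.
\end{theorem}

We first restrict attention to a set $\Lambda$ of Fourier frequencies that is fairly dense in an interval. This density limits the number of disjoint translates of $\Lambda$, and we use that limit twice. It shows that, apart from a few exceptional weights, all phases $w_is$ with $s\in\Lambda$ are close to integers. It then shows that the vectors of remaining phases lie near a subspace of small dimension. The description of $x$ consists of its exceptional bits and one low-degree polynomial on that subspace. These account for the two terms in \eqref{eq:H}.

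Until the end of Section~\ref{sec:structure}, fix the data of Theorem~\ref{thm:cover} and put
\[
\eta=2^{-L},\qquad K=\sqrt{200L/p},\qquad \delta=\frac1{K\Delta}.
\]
Since $n$ is large, $\eta\le(\epsilon/n)^{10}$ and $\delta^{-2}\le200Ln^3\le\eta^{-1}$.

\subsection{Reduction to a Dense Set of Frequencies}

\paragraph{Integer Weights.}
We may assume that the $w_i$ are integers with $|w_i|\le n!$, by the classical argument for threshold gates \cite{MTT61}. Indeed, the distances $\dK(S_x,S_{x'})$ depend only on the signs of $a\cdot w$ for $a\in\{-1,0,1\}^n$. Impose $a\cdot w'\ge1$ when $a\cdot w>0$, and $a\cdot w'=0$ when $a\cdot w=0$. This defines a nonempty polyhedron containing no line, so it has a vertex. By Cramer's rule, a positive multiple of that vertex has integer entries of absolute value at most $n!$.

\paragraph{Fourier Inversion.}
Let $M=n\cdot n!$, $J=\lceil\log(2M+1)\rceil\le n^2$ and $\varphi_x(s)=\E\,\ee(sS_x)$. For an integer $a\in[-M,M]$,
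\[
\Pr[S_x\le a]=\int_{-1/2}^{1/2}\varphi_x(s)\sum_{u=-M}^a\ee(-su)\,ds.
\]
The inner sum has absolute value at most $\min\{2M+1,1/(2|s|)\}\le\sum_{j=1}^J2^j\,\mathbf 1[|s|\le2^{-j}]$. Let $\nu$ be the average of the uniform distributions on $[-2^{-j},2^{-j}]$ for $j=1,\dots,J$. Then
\begin{equation}\label{eq:fourier}
\dK(S_x,S_{x'})\le2n^2\int|\varphi_x-\varphi_{x'}|\,d\nu .
\end{equation}

\paragraph{The Relevant Frequencies.}
For $A\subseteq[n]$ define
\[
\rho_A(s)=\Bigl(\sum_{i\in A}\|w_is\|^2\Bigr)^{1/2},\qquad\rho=\rho_{[n]}.
\]
These functions are even and subadditive. We call $\rho_A(s-s')$ the $\rho_A$-distance between $s$ and $s'$. Let $B$ be the largest of $2^{-1},\dots,2^{-J}$ for which
\[
\Lambda=\{s\in[-B,B]:\rho(s)\le K\}
\]
has Lebesgue measure at least $\eta B$. Such a $B$ exists, since $\rho(s)\le M|s|\le K$ when $|s|\le2^{-J}$. Call $x$ \emph{typical} if $\int_{\mathbb R\setminus\Lambda}|\varphi_x|\,d\nu\le2\eta/\epsilon$.

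\begin{lemma}[Typical Data]\label{lem:typical}
All but an $\epsilon$ fraction of the vectors $x\in\{0,1\}^n$ are typical.
\end{lemma}
\begin{proof}
We have $|1-p_i+p_i\ee(\theta)|^2=1-4p_i(1-p_i)\sin^2(\pi\theta)$. Using $p_i(1-p_i)\ge p/200$ and $|\sin\pi\theta|\ge2\|\theta\|$ gives $|1-p_i+p_i\ee(\theta)|\le1-p\|\theta\|^2/25$. For uniformly random $x$, therefore,
\[
\E_x|\varphi_x(s)|=\prod_i\frac{1+|1-p_i+p_i\ee(w_is)|}{2}\le e^{-p\rho(s)^2/50}.
\]
This is at most $\eta$ when $\rho(s)>K$. By the maximality of $B$, the set $\{s:|s|>B,\ \rho(s)\le K\}$ has $\nu$-measure at most $\eta$. Thus $\E_x\int_{\mathbb R\setminus\Lambda}|\varphi_x|\,d\nu\le2\eta$, and Markov's inequality applies.
\end{proof}

\begin{lemma}[Packing]\label{lem:packing}
Suppose that $\{s\in[-B,B]:\rho_A(s)\le a\}$ has measure at least $\eta B/2$. Then any subset of $[-\eta^{-4}B,\eta^{-4}B]$ with pairwise $\rho_A$-distances greater than $2a$ has fewer than $2^{6L}$ points.
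\end{lemma}
\begin{proof}
The translates of the given set by these points are disjoint, and they lie in an interval of length $4\eta^{-4}B$. So there are at most $8\eta^{-5}<2^{6L}$ of them.
\end{proof}

\subsection{The Structure of the Phases}\label{sec:structure}

The next lemma removes the weights whose phase can be large while $\rho$ is small. Its subset-sum step resembles the counting of important generators in Cayley graph sparsification \cite{HLMPZ25}. Let $I=[-\eta^{-3}B,\eta^{-3}B]$.

\begin{lemma}[Few Exceptional Weights]\label{lem:peel}
There is a set $E\subseteq[n]$ of size $O(L^3/\delta^2)$ such that $A=[n]\setminus E$ satisfies
\begin{equation}\label{eq:flat}
\|w_is\|\le\delta\bigl(1+\rho_A(s)\bigr)\qquad\text{for all }i\in A,\ s\in I.
\end{equation}
\end{lemma}
\begin{proof}
Start with $A=[n]$. While some $i\in A$ and $s_i\in I$ violate \eqref{eq:flat}, record the current set as $A_i$ and delete $i$. Let $E$ be the set of deleted indices, ordered by time of deletion.

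For $i\in E$ let $\beta_i=\|w_is_i\|$ and $u_i=\lfloor1/(2\beta_i)\rfloor s_i$. The violation gives $\beta_i>\delta$ and $\rho_{A_i}(s_i)<\beta_i/\delta$. Hence
\[
\|w_iu_i\|\ge\tfrac14,\qquad\rho_{A_i}(u_i)\le\frac1{2\delta},\qquad|u_i|\le\frac{\eta^{-3}B}{2\delta}.
\]
Put $m=6L$. Form a graph on $E$ by joining $i$ to a later index $j$ whenever $\|w_ju_i\|>1/(8m)$. Later indices belong to $A_i$, so $i$ has at most $16m^2/\delta^2$ later neighbors. By greedy selection from the earliest index, any $m(16m^2/\delta^2+1)$ vertices contain an independent set of size $m$. We can therefore cover all but $O(m^3/\delta^2)$ vertices by disjoint independent sets $T_1,\dots,T_N$ of size $m$. It remains to bound $N$.

Fix one of these sets $T$, and let $u_U=\sum_{i\in U}u_i$ for $U\subseteq T$. If $U\ne U'$ and $j$ is the latest index in their symmetric difference, then
\[
\|w_j(u_U-u_{U'})\|\ge\frac14-\frac{m-1}{8m}>\frac18 .
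\]
So the $2^{6L}$ points $u_U$ have pairwise $\rho_T$-distances greater than $1/8$. They satisfy $|u_U|\le\eta^{-4}B$. By Lemma~\ref{lem:packing}, the set $\{s\in[-B,B]:\rho_T(s)\le1/16\}$ has measure less than $\eta B/2$. Thus $\rho_T>1/16$ on at least half of $\Lambda$.

Now average the inequality $\sum_{a=1}^N\rho_{T_a}(s)^2\le K^2$ over $s\in\Lambda$. This gives $N\le512K^2\le512/\delta^2$. Hence $|E|\le mN+O(m^3/\delta^2)=O(L^3/\delta^2)$.
\end{proof}

Fix these sets $E$ and $A$. For $s\in\Lambda$, let $\theta(s)\in\mathbb R^A$ have as its $i$th coordinate $w_is$ minus the nearest integer. By the definition of $\Lambda$ and \eqref{eq:flat},
\begin{equation}\label{eq:theta}
|\theta(s)|_2\le K,\qquad|\theta(s)|_\infty\le2/\Delta .
\end{equation}
In particular, $\theta$ is continuous on the compact set $\Lambda$. Let $D=\lceil18L/\log\Delta\rceil$. For large $n$ we have $D\le L\le\sqrt\Delta$.

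\begin{lemma}[The Remaining Phases Have Small Rank]\label{lem:rank}
There is a subspace $V\subseteq\mathbb R^A$ of dimension less than $D$ such that every $\theta(s)$, $s\in\Lambda$, is within Euclidean distance $\eta^2$ of $V$.
\end{lemma}
\begin{proof}
Suppose not. Choose $s_1,\dots,s_D\in\Lambda$ so that the parallelepiped spanned by the vectors $\theta(s_j)$ has maximum $D$-dimensional volume. This volume is positive. Each $\theta(s_j)$ is at distance more than $\eta^2$ from the span of the others, since otherwise replacing it would increase the volume.

Let $\mathcal B$ be the ball of radius $1/(8\delta)$ about $0$ in the span of these $D$ vectors. If $y=\sum_ja_j\theta(s_j)\in\mathcal B$, then $|a_j|\le1/(8\delta\eta^2)$. Round each $a_j$ to a nearest integer $a'_j$, and set
\[
y'=\sum_ja'_j\theta(s_j),\qquad s(y)=\sum_ja'_js_j .
\]
Then $s(y)\in I$, and $w_is(y)\equiv y'_i\pmod1$ for $i\in A$. By \eqref{eq:theta},
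\[
|y-y'|_2\le DK/2,\qquad|y-y'|_\infty\le D/\Delta .
\]

We claim that no coordinate wraps around modulo $1$. Since $\rho_A(s(y))\le|y'|_2$, inequality \eqref{eq:flat} gives, for all $y\in\mathcal B$ and $i\in A$,
\[
\|y_i\|\le\frac D\Delta+\delta\Bigl(1+\frac1{8\delta}+\frac{DK}2\Bigr)\le\frac18+\frac{3D}\Delta\le\frac16 .
\]
The ball is connected and contains $0$, so in fact $|y_i|\le1/6$. Thus $|y'_i|\le1/4$, which is the claim. It follows that, for $y,\bar y\in\mathcal B$,
\[
\rho\bigl(s(y)-s(\bar y)\bigr)\ge\rho_A\bigl(s(y)-s(\bar y)\bigr)=|y'-\bar y'|_2\ge|y-\bar y|_2-DK .
\]
By comparing volumes, a maximal $4DK$-separated subset of $\mathcal B$ has at least
\[
\Bigl(\frac1{32\delta DK}\Bigr)^D=\Bigl(\frac\Delta{32D}\Bigr)^D\ge\Delta^{D/3}\ge2^{6L}
\]
points. Their images $s(y)$ have pairwise $\rho$-distances at least $3DK>2K$. This contradicts Lemma~\ref{lem:packing} applied to $\Lambda$.
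\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $G_i(\theta)=\ln(1-p_i+p_i\ee(\theta))$, using the principal branch. On the complex disc $|\theta|\le1/20$ we have $|\ee(\theta)-1|<0.4$, so $G_i$ is analytic there and $|G_i|\le1$. Let $P_i$ be its Taylor polynomial of degree $D$ at $0$. For $|\theta|\le3/\Delta$, Cauchy's estimates give
\[
|G_i'(\theta)|\le40,\qquad|G_i(\theta)-P_i(\theta)|\le2(60/\Delta)^{D+1}\le\eta^2 .
\]
Let $\hat\theta(s)$ be the orthogonal projection of $\theta(s)$ onto $V$, and define
\[
\Psi_x(s)=\sum_{i\in A}x_iP_i\bigl(\hat\theta_i(s)\bigr)\qquad(s\in\Lambda).
\]
By Lemma~\ref{lem:rank} and \eqref{eq:theta}, $|G_i(\theta_i(s))-P_i(\hat\theta_i(s))|\le41\eta^2$. As $n\eta\le1$, we obtain, uniformly on $\Lambda$,
\begin{equation}\label{eq:factor}
\varphi_x(s)=\exp\bigl(\Psi_x(s)+O(\eta)\bigr)\prod_{i\in E:\,x_i=1}\bigl(1-p_i+p_i\ee(w_is)\bigr).
\end{equation}

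Each $\Psi_x$ is a complex polynomial of degree at most $D$ in the coordinates of $\hat\theta(s)$ in a fixed basis of $V$. So all the $\Psi_x$ lie in one real vector space of functions on $\Lambda$, of dimension at most $2\cdot4^D$. Their supremum norms are at most $2n$. By the volume bound for covering a ball in a normed space, they can be divided into $(O(n/\eta))^{2\cdot4^D}=2^{O(L4^D)}$ groups of diameter at most $\eta$.

Put two typical vectors $x,x'$ in the same class if they agree on $E$ and $\Psi_x,\Psi_{x'}$ are in the same group. The logarithm of the number of classes is at most $|E|+O(L4^D)$, which gives \eqref{eq:H}. Within a class, \eqref{eq:factor} shows that $\varphi_{x'}=\varphi_xe^{O(\eta)}$ on $\Lambda$. Since $|\varphi_x|\le1$, the two functions differ there by $O(\eta)$. Typicality and \eqref{eq:fourier} now give
\[
\dK(S_x,S_{x'})\le2n^2\bigl(O(\eta)+4\eta/\epsilon\bigr)\le\epsilon .
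\]
Lemma~\ref{lem:typical} completes the proof.
\end{proof}

\subsection{From One Neuron to a Network}\label{sec:networks}

Call a set of data vectors \emph{indistinguishable} if, for every query, any two of them give values of $\Pr[z^t=1]$ that differ by less than $1/3$.

\begin{lemma}[Many Indistinguishable Inputs]\label{lem:network}
Consider a network with $\ell$ neurons that runs for $t$ rounds. Let $\epsilon=1/(10\ell t)$, and let $H$ be given by Theorem~\ref{thm:cover} for an admissible $\Delta$.
\begin{enumerate}
\item[(a)] If all data synapses have release probabilities in $[p/2,p]$, there is an indistinguishable set of size at least $2^{n-1-\ell H}$.
\item[(b)] If reliable data synapses are also allowed and there are $n$ possible queries, the same holds with $H+\ell+\log(20n\ell t)$ in place of $H$. If all data synapses are reliable, this holds for every $t$ with $H=0$.
\end{enumerate}
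\end{lemma}
\begin{proof}
Fix a neuron. Let $S_x$ be the contribution of its unreliable data synapses, and $R_x$ the deterministic contribution of its reliable ones. Given the query $y$ and the previous state $\omega\in\{0,1\}^\ell$, the neuron fires with probability $\E g_{y,\omega}(S_x+R_x)$. Here $g_{y,\omega}$ is an average of translates of $\Phi$, so it is a nondecreasing function into $[0,1]$. For any such function $g$, we have $\E g(S)=\int_0^1\Pr[g(S)>a]\,da$, and each set $\{g>a\}$ is a half-line, empty or all of $\mathbb R$. Hence $|\E g(S)-\E g(S')|\le\dK(S,S')$.

Partition the data by Theorem~\ref{thm:cover}. In case (a), $R_x=0$, so the firing probabilities within a class differ by at most $\epsilon$.

In case (b), choose a representative $x^*$ of each class. The $n2^\ell$ functions
\[
R\mapsto\bigl\lfloor\epsilon^{-1}\E g_{y,\omega}(S_{x^*}+R)\bigr\rfloor
\]
are nondecreasing, with integer values in $[0,1/\epsilon]$. Jointly they take at most $n2^\ell/\epsilon+1\le20n\ell t\,2^\ell$ values. Subdivide the class according to their values at $R_x$. Within a new class the firing probabilities differ by at most $3\epsilon$. If all data synapses are reliable, then $S_x=0$ and we start from a single class.

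Do this for all $\ell$ neurons. At most an $\ell\epsilon<1/2$ fraction of the data is discarded, so the common refinement of the partitions has a class of the stated size. Take two vectors in that class and any query. Given the previous state, the neurons fire independently, because they have disjoint sets of incoming synapses. We can therefore couple the two executions so that they differ with probability at most $3\epsilon\ell t<1/3$.
\end{proof}

If a network solves indexing, an indistinguishable set has only one element: query a position at which two vectors differ.

\begin{proof}[Proof of Observation~\ref{obs:base}]
Lemma~\ref{lem:network}(b) gives $n-1\le\ell(\ell+\log(20n\ell t))$. With $k=n/\ell\ge2\sqrt n$ and $\ell\le k/4$, we get $\log t\ge3k/4-O(\log n)\ge k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\log t\le\log^2n$, since otherwise the bound holds with $c=1$. For $\epsilon=1/(10\ell t)$ we have $L=O(\log(nt))=O(\log^2n)$. Take $\Delta=(pk)^{1/4}$. Then $\Delta\ge\log^5n\ge L^2$, so $\Delta$ is admissible.

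Lemma~\ref{lem:network}(a) gives $\ell H\ge n-1$. When reliable data synapses are allowed and $\ell\le\sqrt n/2$, part (b) gives $\ell H\ge3n/4-o(n)$. In both cases $H\ge k/2$. The first term of \eqref{eq:H} is
\[
\frac{L^4\Delta^2}{p}=\frac{kL^4}{\sqrt{pk}}=O\Bigl(\frac{k}{\log^2n}\Bigr).
\]
So the second term is $\Omega(k)$. As $L=O(k^{1/10})$, this forces $L/\log\Delta=\Omega(\log k)$. Therefore $\log(nt)=\Omega(\log k\cdot\log(pk))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}]
For the upper bound in the theorem, use Theorem~\ref{thm:upper}(b) with a power of two $k\in[2n/\ell,4n/\ell)$. The network has at most $\ell/2+O(\log^4n)\le\ell$ neurons.

For the lower bound, add idle neurons until there are exactly $\ell$. Since $n/\ell\ge n^\gamma$, Theorem~\ref{thm:lower} gives $t\ge n^{c\gamma\log(pn/\ell)-1}$. The $-1$ is absorbed because $pn/\ell\ge\log^{20}n$.

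This lower bound does not use $\ell\ge\log^5n$. For $p\le n^{-\gamma}$, it shows that $\ell\le pn/\log^{20}n$ forces $t\ge n^{\Omega(\log\log n)}$. Together with Theorem~\ref{thm:upper}(a), this proves the corollary.
\end{proof}

\section{Applications to General Computation and Similarity Testing}\label{sec:apps}

\subsection{Space-Bounded Computation}

With reliable synapses, a problem can need very little memory and still need many neurons, as Observation~\ref{obs:base} shows. Unreliable synapses let a small network read all of its input.

\begin{theorem}[Simulating Space by Neurons]\label{thm:space}
Suppose that a Boolean function of $X$ is computed by a deterministic Turing machine with read-only input, in space $s\ge\log n$ and time $T\ge n$. Then it is computed w.h.p.
\begin{enumerate}
\item[(a)] by a $(1/n,1)$-network with $O(s)$ neurons in $T^{O(1)}$ rounds, and
\item[(b)] for every fixed $p\in(0,0.99]$, by a $(p,p)$-network with $O((s+\log^2n)^2)$ neurons in $T^{O(1)}n^{O(\log n)}$ rounds.
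\end{enumerate}
\end{theorem}
\begin{proof}
By counting configurations we may assume $\log T=O(s)$. A probe machine with $k=n$ simulates the given machine and stores the position of the input head in binary. It reads each input bit by Lemma~\ref{lem:decode} with $f=\lceil\log(n^2T)\rceil$. All reads are correct except with probability $1/n^2$. The space and the logarithm of the time are $O(s)$ in case (a), and $O(s+\log^2n)$ in case (b). Now apply Lemma~\ref{lem:compile}.
\end{proof}

\subsection{Similarity Testing}

In $\alpha$-similarity testing, the data are two patterns $X_1,X_2\in\{0,1\}^n$. The network must decide whether they are equal or differ in at least $\alpha n$ positions. For fixed $\alpha$, sigmoidal networks with reliable synapses do this with $O(\sqrt n\log n)$ neurons in $O(\sqrt n)$ rounds \cite{LMP17}. By the next theorem, the same number of neurons needs $n^{\Theta(\log n)}$ rounds at any fixed release probability $p\le0.99$.

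\begin{theorem}[Similarity Testing]
For fixed $\alpha\in(0,1/2)$, Theorem~\ref{thm:main} holds with $\alpha$-similarity testing in place of indexing. The implied constants may also depend on $\alpha$.
\end{theorem}
\begin{proof}
For the upper bound, take a power of two $k\in[4n/\ell,8n/\ell)$. Read all $2n$ bits by Lemma~\ref{lem:decode}(b) with $f=4\log n$, comparing the patterns one position at a time. Lemma~\ref{lem:compile} gives a network with $2n/k+O(\log^4n)\le\ell$ neurons and time $n^{O(\log(pn/\ell))}$.

For the lower bound, regard $X_1$ as the data and $X_2$ as the query in Lemma~\ref{lem:network}(a). An indistinguishable set cannot contain $x,x'$ at distance at least $\alpha n$, since the query $x$ requires different answers on them. So the set lies in a Hamming ball of radius $\alpha n$. Such a ball has at most $2^{(1-\beta)n}$ points, for a constant $\beta=\beta(\alpha)>0$. Hence $H=\Omega(n/\ell)$, and the rest of the proofs of Theorems~\ref{thm:lower} and~\ref{thm:main} applies.
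\end{proof}

\appendix
\section{Deferred Proofs for the Neuro-RAM}

\subsection{Implementing a Probe Machine}\label{app:compile}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
We first use threshold neurons, which fire exactly when their potential is positive.

\paragraph{The Circuit.}
Encode a configuration in $O(s)$ bits, with one indicator for each possible position of each head. Complement bits as needed so that the initial configuration is the zero string. The next configuration is a function of the current one, $Y$ and the probe outcome. It is computed by a constant-depth circuit of $O(s)$ OR and NOR gates of unbounded fan-in: find the scanned symbols, apply the transition table, and update each cell.

Insert identity gates to make this circuit layered. Reserve early layers for the address literals and control bits, then the probes, then the relays described below. Identify the output layer with the input layer, forming a ring of $g=O(1)$ layers. We examine layer $j$ only in rounds congruent to $j$ modulo $g$. Its value then depends only on the inputs and on the preceding layer one round earlier, so activity in other rounds is irrelevant. Starting from round $0$, each trip around the ring performs one step. A halted machine keeps its configuration.

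\paragraph{Gates.}
Represent each gate by $R$ excitatory and $R$ inhibitory neurons. A neuron of an OR gate has bias $1/2$ and weight $1$ from every excitatory neuron of each predecessor. A neuron of a NOR gate has bias $-1/2$ and weight $-1$ from every inhibitory neuron of each predecessor. If the predecessors are correct, a neuron errs with probability at most $(1-q)^R$. The output $z$ is one more OR neuron, which reads the answer bit.

\paragraph{Probes and Queries.}
Control synapse $j$ of each probe comes from one inhibitory neuron of the gate holding control bit $j$. For each address literal that contradicts a probe's address, all inhibitory neurons of that literal connect to the probe with weight $-(1+\sum_iw_i)$. The addressed probe thus behaves as specified, using fresh release bits. Any other probe fires with probability at most $(1-q)^R$.

All probes connect with weight $1$ to a common set of $R$ excitatory relay neurons of bias $1/2$, and the relays feed an OR gate. If no probe fires, this gate is silent. If one fires, a given neuron of the gate misses it with probability $(1-q^2)^R$. Each bit of $Y$ enters through its own relays in the same way.

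\paragraph{Error.}
Take $R=O(\log(nsT))$, or $R=1$ if $q=1$. A union bound over the place of the first error bounds the failure probability by $1/(2n^2)$. All potentials lie in $\mathbb Z+1/2$. After multiplying all weights and biases by a sufficiently large $O(\log(nsT))$, sigmoidal neurons therefore act as threshold neurons throughout the execution, except with probability $1/(2n^2)$.
\end{proof}

\subsection{A Detectable Cumulant}\label{app:cumulant}

\begin{proof}[Proof of Lemma~\ref{lem:cumulant}]
Let
\[
f(\zeta)=\frac{ae^\zeta}{1-a+ae^\zeta}=\sum_{m\ge0}c_m\zeta^m,\qquad c_m=\frac{\kappa_{m+1}(a)}{m!}.
\]
Then $f'=f-f^2$. For $|\zeta|\le1$, the real part of $e^\zeta$ is positive, so $|f(\zeta)|\le1$. Hence $|c_m|\le1$ for all $m$.

Suppose that the lemma fails. Put $R=200r$, so that $|c_m|\le R^{-2r-2}$ for $r<m\le2r+1$. Let $P=\sum_{m\le r}c_m\zeta^m$ and $U=f-P$. The polynomial
\[
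Q=P'-P+P^2=-(U'-U+2PU+U^2)
\]
has degree at most $2r$. The second expression shows that its coefficients have absolute value at most $13rR^{-2r-2}$. Thus $|Q|\le1$ on the circle $|\zeta|=R$. Let $M$ be the maximum of $|P|$ on this circle. Bernstein's inequality gives $|P'|\le(r/R)M\le M$ there. So $M^2\le2M+1$, and $M\le3$. By Cauchy's estimate,
\begin{equation}\label{eq:smallcoef}
|c_m|\le3(200r)^{-m}\qquad(m\le r).
\end{equation}

If $a\ge1/5$, then $c_1=a(1-a)\ge0.0099>3/400$, contradicting \eqref{eq:smallcoef}. Otherwise let $\lambda=a/(1-a)<1/4$ and $m=\lfloor\log(1/(2\lambda))\rfloor$. Then $1\le m\le r$ and $2^{-m-2}<\lambda\le2^{-m-1}$. Expanding $f$ in powers of $\lambda e^\zeta$ gives
\[
m!\,c_m=\sum_{j\ge1}(-1)^{j-1}\lambda^jj^m\ge\lambda/2,
\]
since the terms alternate and each is at most half the preceding one in absolute value. Therefore $c_m\ge2^{-m-3}r^{-m}\ge(16r)^{-m}$. This again contradicts \eqref{eq:smallcoef}.
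\end{proof}

\end{document}
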